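# WEAK CONVERGENCE OF TRAJECTORIES FOR WELL-POSED QUASI-MONOTONE MINTY VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Crespi and Rocca proved that, in $\mathbb R^n$, a strict solution of a Minty variational inequality attracts the trajectories of the associated projected differential inclusion. We study this question in a Hilbert space, where it has a negative answer in general, even for the weak topology. We assume that the operator is single-valued, quasi-monotone and Lipschitz on bounded sets, and that the Minty inequality is strict outside the nonempty solution set. We prove that every trajectory along which the residual stays away from zero converges weakly to a solution. Hence all trajectories converge weakly when the variational inequality is well-posed. No monotonicity, demipositivity, weak continuity or compactness is assumed. For well-posed problems with a Lipschitz operator, we deduce the weak convergence of the projection method with square-summable, non-summable steps.

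*Key words and phrases:* Minty variational inequalities, projected differential inclusions, quasi-monotone operators, weak convergence, well-posedness.

*Mathematics Subject Classification.* 34G25, 47J20, 47H05, 49J40.

## 1. INTRODUCTION

The equilibria of a projected dynamical system solve a Stampacchia Variational Inequality (for short, SVI), while the Minty Variational Inequality (for short, MVI) governs their stability [9, 16]. Crespi and Rocca [7] developed this link for differential inclusions in $\mathbb R^n$. They showed that the distance from a Minty solution does not increase along trajectories. They also showed that trajectories converge when this solution is strict, in particular for strictly pseudo-monotone operators [7, Proposition 3.4 and Corollary 3.5].

Their convergence proof needs the compactness of a spherical shell. In infinite dimensions strong convergence can fail even for convex gradient flows [1], and one asks for weak convergence. The difficulty is that a trajectory may lose almost no energy while it passes weakly close to a point where the dissipation is large.

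The classical results exclude this in one of three ways: by linearity (Foguel [10]), by compactness of the trajectory (Dafermos and Slemrod [8]), or by demipositivity, which states that small dissipation survives weak limits (Bruck [5]). We refer to [6] for weak limit sets and to [17] for a survey. All these results concern contraction semigroups. Beyond monotonicity the flow need not be a contraction. The Hilbert space results known to us then assume strong pseudo-monotonicity [11], or concern other dynamics under additional hypotheses such as weak continuity [3, 18].

We prove that weak convergence holds for quasi-monotone operators, Lipschitz on bounded sets, whenever the Minty inequality is strict and the problem is well-posed (Theorem 3.2). In $\mathbb R^n$ well-posedness is automatic. Thus, for such operators, this is an infinite-dimensional version of the convergence theorem of [7]. In contrast with the finite-dimensional case, quasi-monotonicity cannot be dropped (Example 3.2). We do not treat set-valued operators, and we leave the ill-posed case open (Remark 3.6).

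The proof has three steps.

- Two trajectories can be reparametrized so that their distance does not increase. This is a version of the classical idea of transversal contraction [12]. The reparametrization depends on the pair.
- A remote piece of the trajectory, almost orthogonal to the piece under study, provides one approximate clock for all pairs. Its error does not grow with time. This is the main new point.
- If weak convergence fails, that clock produces triangular patterns of inner products. A counting argument and Hilbert's inequality rule them out. The obstruction to such patterns is known from [13, 14].

Section 2 collects the tools. The main results are proved in Section 3, and Section 4 applies them to the projection method.

## 2. PRELIMINARIES

The following assumptions hold throughout, except in the examples.

i) $K$ is a nonempty closed convex subset of a real Hilbert space $H$.

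ii) $F:K\to H$ is Lipschitz on bounded sets and quasi-monotone, that is,
$$\langle F(p),q-p\rangle>0\ \Longrightarrow\ \langle F(q),q-p\rangle\ge0,\qquad p,q\in K.$$

iii) The solution set of SVI,
$$S=\{x^*\in K:\langle F(x^*),y-x^*\rangle\ge0\ \ \forall y\in K\},$$
is nonempty. For $x^*\in S$ and $y\in K$ we have $\langle F(y),y-x^*\rangle\ge0$, with strict inequality if $y\notin S$.

The set $S$ is closed. Assumption iii) holds, with $S=\{x^*\}$, when $x^*$ is a strict solution of MVI in the sense of [7]. In particular it holds if $F$ is strictly pseudo-monotone and $S\neq\emptyset$.

We write $\pi_K$ for the projection onto $K$, $N(K,x)$ for the normal cone and $\rightharpoonup$ for weak convergence. The letters $B$ and $L$ denote a bound and a Lipschitz constant for $F$ on a bounded part of $K$ containing the points under consideration.

### 2.1. Differential Inclusions.

**Definition 2.1.** A *trajectory* is a locally absolutely continuous function $x:[0,\infty)\to K$ such that
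$$(DVI(F,K))\qquad x'(t)\in-F(x(t))-N(K,x(t))\quad\text{for a.a. }t.$$

For each $y\in K$, a trajectory satisfies
$$\frac{d}{dt}\,\frac{\|x(t)-y\|^2}{2}\le\langle F(x(t)),y-x(t)\rangle\quad\text{a.e.}\tag{2.1}$$
By iii), its distance from each point of $S$ is non-increasing.

A Lipschitz perturbation of a maximal monotone operator has a unique global trajectory from each point of its domain [4, Chapter III]. Truncate $F$ outside a large ball centred in $S$. It follows that exactly one trajectory starts at each point of $K$.

Where $x'(t)$ exists and $t>0$, it is orthogonal to $N(K,x(t))$. Hence
$$\langle F(x(t)),x'(t)\rangle=-\|x'(t)\|^2,\qquad\|x'(t)\|\le B\quad\text{a.e.}\tag{2.2}$$

**Lemma 2.1.** *Let $y_1,\dots,y_m$ be trajectories. There are continuous non-decreasing functions $r_1,\dots,r_m$ on $[0,\infty)$, with $r_i(0)=0$ and $\sum_ir_i(\rho)=\rho$, such that each function*
$$\rho\mapsto\|y_i(r_i(\rho))-y_{i+1}(r_{i+1}(\rho))\|,\qquad1\le i<m,$$
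*is non-increasing.*

*Proof.* Consider points $p_i=y_i(r_i)$. If $|i-j|=1$ and $\langle F(p_i),p_j-p_i\rangle>0$, say that the pair $\{i,j\}$ blocks $i$. By quasi-monotonicity it then does not block $j$. There are only $m-1$ pairs, so some index $i$ is not blocked.

Increase that $r_i$ by $h$. By (2.1) and the Lipschitz property, each squared distance between neighbours increases by at most $Ch^2$. Repeat this step and interpolate linearly. We obtain non-decreasing 1-Lipschitz functions with sum $\rho$. Any locally uniform limit of a subsequence, as $h\to0$, has the required properties. □

### 2.2. Variational Inequalities.

**Definition 2.2.** The *residual* at $x\in K$ is $R(x)=\|x-\pi_K(x-F(x))\|$. The variational inequality is *well-posed* if $\operatorname{dist}(x_k,S)\to0$ for every bounded sequence in $K$ with $R(x_k)\to0$.

The function $R$ is continuous and vanishes exactly on $S$. So well-posedness always holds in finite dimensions. When $K=H$, we have $R=\|F\|$.

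Below, the *jump* of a monotone function at a point is the difference of its one-sided limits.

**Lemma 2.2.** *Let $x$ be a trajectory with $R(x(t))\ge c_0>0$ for all $t$. There are constants $c,c_1,u_0,\delta_0\in(0,1)$ with the following properties.*

i) *$\|x(t+u)-x(t)\|\ge cu$ for $t\ge0$ and $0\le u\le u_0$.*

ii) *$\langle F(p),x(t+u_0)-p\rangle\le-c_1$ whenever $p\in K$ and $\|p-x(t)\|\le\delta_0$.*

iii) *Let $\varphi,\psi\ge0$ be non-decreasing on an interval, with jumps at most $u_0/4$. Suppose that $|\varphi-\psi|\le u_0$ at some point, and that $\|x(\varphi)-x(\psi)\|\le d<cu_0/2$ everywhere. Then $|\varphi-\psi|\le d/c$ everywhere.*

*Proof.* Put $y=\pi_K(x(t)-F(x(t)))$. Then $\|y-x(t)\|\le B$ and $\langle F(x(t)),y-x(t)\rangle\le-c_0^2$. For $u$ below a fixed threshold, (2.1) gives
$$\|x(t+u)-y\|^2\le\|x(t)-y\|^2-c_0^2u.$$
Hence $\|x(t+u)-x(t)\|\ge c_0^2u/(2B)$, which proves i).

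By (2.2) and i),
$$\langle F(x(t)),x(t+u)-x(t)\rangle\le-\int_t^{t+u}\|x'\|^2+LB^2u^2\le-c^2u+LB^2u^2.$$
Decrease $u_0$ so that the last expression is negative at $u=u_0$. Then ii) follows from the Lipschitz property of $F$.

In iii), the function $|\varphi-\psi|$ omits the interval $(d/c,u_0]$, by i). This interval is longer than $u_0/2$, so it cannot be crossed by a jump. □

We also need an elementary fact about inner products.

**Lemma 2.3.** *For each $\varepsilon>0$ there are $n\ge2$ and $\varepsilon'>0$ with the following property. Let $v_j$ and $w_{jk}$, where $0\le j\le n$ and $1\le k\le n$, be vectors of norm at most $2$. Suppose that, for some $q\in\mathbb R$,*
$$\langle v_j,w_{jk}\rangle\ge q+\varepsilon\quad(k\le j),\qquad\langle v_j,w_{jk}\rangle\le q-\varepsilon\quad(k>j).$$
*Then $|\langle w_{jk},w_{jk'}\rangle-\langle w_{0k},w_{0k'}\rangle|>\varepsilon'$ for some $j,k,k'$.*

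*Proof.* Choose $n$ with $\varepsilon\log(n/2)>19$, and put $\varepsilon'=1/(4n^2)$ and $c_{jk}=(j-k+\frac12)^{-1}$. The substitution $(j,k)\mapsto(n-j,n+1-k)$ shows that $\sum c_{jk}=0$. Hence
$$\Sigma:=\sum_{j,k}c_{jk}\langle v_j,w_{jk}\rangle\ge\varepsilon\sum_{j,k}|c_{jk}|\ge\varepsilon n\log(n/2).$$

Suppose that the conclusion fails. Since $\sum_k|c_{jk}|\le2n$,
$$\Big\|\sum_kc_{jk}w_{jk}\Big\|^2\le\Big\|\sum_kc_{jk}w_{0k}\Big\|^2+1.$$
By Hilbert's inequality, the matrix $(c_{jk})$ has norm at most $\pi$ on $\ell^2$, and hence on $H$-valued sequences. Summing over $j$, the left sides total at most $4\pi^2n+n+1\le42n$. Thus $\Sigma\le2\sqrt{42n(n+1)}<19n$, a contradiction. □

## 3. VARIATIONAL INEQUALITIES AND WEAK CONVERGENCE OF TRAJECTORIES

Our main results are the following.

**Theorem 3.1.** *Under assumptions i)–iii), every trajectory with $\liminf_{t\to\infty}R(x(t))>0$ converges weakly to a point of $S$.*

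**Theorem 3.2.** *If, in addition, the variational inequality is well-posed, then every trajectory converges weakly to a point of $S$.*

*Proof of Theorem 3.2.* By Theorem 3.1 we may assume $\liminf R(x(t))=0$. Then $\liminf\operatorname{dist}(x(t),S)=0$. Distances from points of $S$ do not increase, so $x(t)$ is Cauchy and converges strongly to a point of $S$. □

Until the end of the proof of Theorem 3.1, $x$ is a fixed trajectory as in its statement. After a shift of time, Lemma 2.2 applies to it.

If $p,q\in S$, then $\langle x(t),p-q\rangle$ converges, because $\|x(t)-p\|$ and $\|x(t)-q\|$ do. So *at most one weak cluster point of $x$ lies in $S$*. This is Opial's argument [15].

Call $z:\mathbb R\to K$ a *limit curve* if, for some $t_k\to\infty$,
$$x(t_k+\sigma)\rightharpoonup z(\sigma)\qquad\forall\sigma\in\mathbb R.$$
Since $x$ is bounded and Lipschitz, every sequence $t_k\to\infty$ has a subsequence which defines a limit curve. Limit curves are $B$-Lipschitz, and their translates are again limit curves.

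**Lemma 3.3.** *Let $o\in S$, and let $z$ be a limit curve with $z(0)\notin S$. For some $\sigma_0\in(0,1)$, the function $\langle z(\sigma)-o,z(\sigma')-o\rangle$ is strictly increasing in each variable on $[-\sigma_0,\sigma_0]^2$.*

*Proof.* Take $o=0$. Choose $\theta\in(0,1)$ such that $w=\theta z(0)\notin S$. By assumption iii), $\langle F(w),z(0)-w\rangle>0$. Hence there are $\delta>0$ and $\sigma_0\in(0,u_0/2)$ such that, for large $k$,
$$\langle F(w'),x(t)-w'\rangle>0\qquad\text{if }w'\in K,\ \|w'-w\|\le\delta,\ |t-t_k|\le\sigma_0.$$
By quasi-monotonicity and (2.1), $\|x(t)-w'\|$ is non-increasing on this time interval.

Let $\sigma_1<\sigma_2$ and $\sigma'$ lie in $[-\sigma_0,\sigma_0]$. Put $p_k=x(t_k+\sigma_1)$, $q_k=x(t_k+\sigma_2)$ and
$$w'=(1-\lambda)\theta z(\sigma')+\lambda p_k\in K.$$
If $\lambda>0$ and $\sigma_0$ are small enough, then $\|w'-w\|\le\delta$. Expanding $\|q_k-w'\|^2\le\|p_k-w'\|^2$ gives
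$$2(1-\lambda)\theta\langle q_k-p_k,z(\sigma')\rangle\ge(1-\lambda)(\|q_k\|^2-\|p_k\|^2)+\lambda\|q_k-p_k\|^2.$$
The first term on the right tends to zero. The second is at least $\lambda c^2(\sigma_2-\sigma_1)^2$. Therefore $\langle z(\sigma_2)-z(\sigma_1),z(\sigma')\rangle>0$. □

**Lemma 3.4.** *Some limit curve is constant, with value in $S$.*

*Proof.* Fix $o\in S$. For a limit curve $z$, put $V_z(\sigma)=\|z(\sigma)-o\|^2$. This continuous function is strictly increasing near each $\sigma$ with $z(\sigma)\notin S$. It takes at most one value at the remaining points. Hence it is non-decreasing.

The limit curves take values in a bounded subset of a separable subspace. With pointwise weak convergence, they form a nonempty compact metrizable space. The unit shift is a homeomorphism of this space, so it has an invariant probability measure $\mu$.

For each integer $j$, the map $z\mapsto V_z(j)$ is bounded and lower semi-continuous. The nonnegative function $V_z(j+1)-V_z(j)$ has integral zero. So $V_z$ is constant for $\mu$-almost every $z$. Such a curve lies in $S$, and is therefore constant. □

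We move the origin to the value of this curve. By Lemma 2.2 i), $x$ does not converge strongly, so $\|x(t)\|$ decreases to some $r>0$. Replacing $K$ by $K/r$ and $F$ by $F(r\,\cdot)/r$, we assume $r=1$. Lemma 3.4 now gives:

$(\ast)$ *For every compact $X\subset H$ and all $\Theta,\eta>0$, there are arbitrarily large $T$ such that $|\langle x(T+\tau),y\rangle|\le\eta$ for $0\le\tau\le\Theta$ and $y\in X$.*

The next proposition replaces the contraction property. It is essential that $t_*$ does not depend on $\Theta$.

**Proposition 3.5.** *There is $\Lambda\ge1$ such that, for each $e\in(0,1)$, there is $t_*$ with the following properties. We have $1\le\|x(t)\|\le1+e$ for $t\ge t_*$. For every $t_0\ge t_*$ and $\Theta>0$ there is a family of non-decreasing functions*
$$a_u:[u,\Theta]\to[t_0,\infty),\qquad a_u(u)=t_0\qquad(0\le u\le\Theta),$$
*called clocks, such that any two clocks $a,b$ satisfy*
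$$\frac{\tau'-\tau}{\Lambda}-e\le a(\tau')-a(\tau)\le\Lambda(\tau'-\tau)+e,\tag{3.1}$$
$$\|x(a(\tau'))-x(b(\tau'))\|\le\|x(a(\tau))-x(b(\tau))\|+e\tag{3.2}$$
*whenever $\tau\le\tau'$ lie in their domains.*

*Proof.* Put $\beta=\delta_0/8$, and let $\alpha\in(0,\beta)$ be small. The constants $C$, $\Lambda$ and those in $O(\cdot)$ will not depend on $\alpha,t_0,\Theta,u$.

Choose $t_*$ so that $\|x(t)\|^2\le1+\alpha^4$ for $t\ge t_*$. Put $t^\sharp=t_0+\Lambda(\Theta+3)$, where $\Lambda$ is determined in Step 2. By $(\ast)$, choose $T\ge t_*$ so that $y(\tau)=x(T+\tau)$ satisfies
$$|\langle y(\tau),x(t)\rangle|\le\alpha^4\qquad(0\le\tau\le\Theta+3,\quad t_0\le t\le t^\sharp+1).\tag{3.3}$$
The same $y$ is used for all $u$.

*Step 1: a segment moves almost rigidly.* Apply Lemma 2.1 to the five trajectories starting at
$$(1-\lambda)y(u)+\lambda x(t_0),\qquad\lambda=0,\ \alpha,\ \beta,\ 1-\beta,\ 1,$$
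in this order. Denote their times by $r_\lambda(\rho)$ and their positions by $p_\lambda(\rho)$. Then $p_0=y(\tau)$ and $p_1=x(t)$, where $\tau=u+r_0$ and $t=t_0+r_1$. Let $J$ be the interval of those $\rho$ for which $\tau\le\Theta+2$ and $t\le t^\sharp$.

Put $d_0=\|y(u)-x(t_0)\|$. The triangle inequality gives $\|p_\lambda-p_0\|\le\lambda d_0$ and $\|p_\lambda-p_1\|\le(1-\lambda)d_0$. Hence
$$\begin{aligned}\|p_\lambda-(1-\lambda)p_0-\lambda p_1\|^2&=(1-\lambda)\|p_\lambda-p_0\|^2+\lambda\|p_\lambda-p_1\|^2-\lambda(1-\lambda)\|p_0-p_1\|^2\\&\le\lambda(1-\lambda)\big(d_0^2-\|p_0-p_1\|^2\big).\end{aligned}$$
By (3.3), both $d_0^2$ and $\|p_0-p_1\|^2$ equal $2+O(\alpha^4)$ on $J$. Thus, uniformly on $J$,
$$p_\lambda=(1-\lambda)y(\tau)+\lambda x(t)+O(\alpha^2).\tag{3.4}$$

*Step 2: the two ends have comparable speeds.* Let $\Delta$ denote increments over an interval $[\rho,\rho']\subset J$. Suppose first that $\Delta\tau\le\delta_1$, where $\delta_1$ is a small constant.

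For $\lambda\in\{\alpha,\beta\}$, the point $p_\lambda$ stays within $\delta_0$ of $y(\tau(\rho))$ on this interval. Put $q=y(\tau(\rho)+u_0)$. By Lemma 2.2 ii) and (2.1), $\|p_\lambda-q\|^2$ decreases by at least $2c_1\Delta r_\lambda$. On the other hand, (3.3) and (3.4) give
$$\|p_\lambda-q\|^2=\|(1-\lambda)y(\tau)-q\|^2+\lambda^2+O(\alpha^2).$$
Since $y$ is Lipschitz, we obtain $\Delta r_\lambda\le C(\Delta\tau+\alpha^2)$.

Now $\|\Delta p_\beta\|\le B\Delta r_\beta$ and $\beta$ is fixed. So (3.4) yields $\|\Delta x(t)\|\le C(\Delta\tau+\alpha^2)$. The same holds on every subinterval. For small $\delta_1$ and $\alpha$, Lemma 2.2 iii) gives $\Delta t\le C(\Delta\tau+\alpha^2)$.

Exchange the roles of the two ends, using $\lambda=1-\beta$. If $\Delta t\le\delta_1$, this bounds $\Delta r_{1-\beta}$ and $\Delta\tau$ by $C(\Delta t+\alpha^2)$. Subdividing an arbitrary interval of $J$, we obtain a constant $\Lambda\ge1$ such that
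$$\Delta t\le\Lambda(\Delta\tau+\alpha^2),\qquad\Delta\tau\le\Lambda(\Delta t+\alpha^2).\tag{3.5}$$
We also see that all five $r_\lambda$ are bounded on $J$. Their sum is $\rho$, so $J$ is compact. By (3.5) and the choice of $t^\sharp$, it ends when $\tau=\Theta+2$.

For $s\in[u,\Theta+2]$, define $a_u(s)=t(\rho)$, where $\rho$ is the first parameter with $\tau(\rho)=s$. Then (3.1) holds on this larger interval, with error $\Lambda\alpha^2$.

*Step 3: comparison of two clocks.* Let $P_u(r)$ be the trajectory with $\lambda=\alpha$, for $r\in r_\alpha(J)$. Define its *label* $s_u(r)$ as $\tau(\rho)$, where $\rho$ is the first parameter with $r_\alpha(\rho)=r$. By (3.4),
$$P_u(r)=(1-\alpha)y(s)+\alpha x(a_u(s))+O(\alpha^2),\qquad s=s_u(r).\tag{3.6}$$
On an interval where $r_\alpha$ is constant, (3.4) shows that $y(\tau)$ varies by $O(\alpha)$. By Lemma 2.2 iii), so does $\tau$. Thus the non-decreasing function $s_u$ has jumps $O(\alpha)$, and its last value is $\Theta+2+O(\alpha)$.

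Let $a=a_u$, $b=a_v$ and $\max(u,v)\le\tau\le\tau'\le\Theta$. Put $d=\|x(a(\tau))-x(b(\tau))\|$. Take the points of $P_u$ and $P_v$ at the first parameters where the respective $y$-times equal $\tau$. By (3.4), their distance is $\alpha d+O(\alpha^2)$. Their labels are $\tau+O(\alpha)$.

Starting from these points, apply Lemma 2.1 to the two trajectories. Follow them until one reaches the end of its range. Their labels $s,\hat s$ are non-decreasing with jumps $O(\alpha)$, and (3.6) gives
$$\big\|(1-\alpha)\big(y(s)-y(\hat s)\big)+\alpha\big(x(a(s))-x(b(\hat s))\big)\big\|\le\alpha d+O(\alpha^2).$$
By (3.3), the inner product of the two summands is $O(\alpha^5)$. So each summand has norm at most $\alpha d+O(\alpha^2)$.

The first summand and Lemma 2.2 iii) show that $s-\hat s=O(\alpha)$ throughout. Consequently, at some moment both labels equal $\tau'+O(\alpha)$. At that moment the second summand gives
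$$\|x(a(s))-x(b(\hat s))\|\le d+O(\alpha).$$
By (3.5) and the Lipschitz property of $x$, we may replace both labels by $\tau'$, with a further error $O(\alpha)$. Choosing $\alpha$ small in terms of $e$ finishes the proof. □

*Proof of Theorem 3.1.* Suppose that $x(t)\not\rightharpoonup0$. There is then a limit curve $z$, defined by a sequence $t_k$, with $z(0)\neq0$. Since $0$ is the only weak cluster point in $S$, we have $z(0)\notin S$. Take $\sigma_0$ from Lemma 3.3 and put $g(\sigma,\sigma')=\langle z(\sigma),z(\sigma')\rangle$.

*Step 1: constants.* Define
$$\Delta=\frac{\sigma_0}{2\Lambda},\qquad\sigma_1=\frac{\Delta}{2\Lambda},\qquad8\varepsilon=g(\sigma_1,\sigma_1)-g(0,0)>0,\qquad q=g(0,0)+4\varepsilon.$$
Take $n,\varepsilon'$ from Lemma 2.3. Choose $0<\kappa\le\min(\sigma_1/2,u_0/4)$ with $g(\kappa,\kappa)\le g(0,0)+\varepsilon$. Then choose $h,e>0$ such that
$$e\le\kappa,\qquad8e\le\min(\varepsilon,\varepsilon'/2),\qquad\Lambda h+e\le u_0/4,\qquad B(\Lambda h+e)+e\le c\kappa.$$
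Let $t_*$ be given by Proposition 3.5.

Passing to a subsequence, we may assume that $t_1\ge t_*$, that $t_{k+1}-t_k\ge4$, and that
$$|\langle x(t_k+\sigma),x(t_l+\sigma')\rangle-g(\sigma,\sigma')|\le\varepsilon\qquad(k<l,\quad|\sigma|,|\sigma'|\le\sigma_0).\tag{3.7}$$
Indeed, the iterated limit, first in $l$ and then in $k$, is $g$. The convergence is uniform because the functions are equi-Lipschitz.

Put $D=\Lambda(t_n-t_1+1)+\Delta$. Thin out the later terms so that $t_l-t_{l-1}\ge2\Lambda D+6$ for $l>n$. Choose an integer
$$M>\frac{128D}{\varepsilon'h}\Big(\frac{4D}{h}+1\Big).\tag{3.8}$$
Finally choose an integer $N$ with $ND\ge\max\{h,\Lambda(t_{n+M}-t_1+1)\}$. We use the clocks of Proposition 3.5 with $t_0=t_1$ and $\Theta=2ND$.

For two clocks write $\Gamma_{a,b}(\tau)=\langle x(a(\tau)),x(b(\tau))\rangle$. From (3.2) and $1\le\|x\|\le1+e$ we get
$$\Gamma_{a,b}(\tau')\ge\Gamma_{a,b}(\tau)-8e\qquad(\tau\le\tau').\tag{3.9}$$

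*Step 2: a train of clocks.* Put $b_i=a_{ih}$ for $0\le ih\le\Theta$. At time $(i+1)h$, the clocks $b_i$ and $b_{i+1}$ differ by at most $\Lambda h+e$. By (3.2) and Lemma 2.2 iii), they differ by at most $\kappa$ at all later times.

Let $n<l\le n+M$ and $\tau\in[ND,\Theta]$. By (3.1), $b_0(\tau)\ge t_l$, while the most recently started $b_i$ is below $t_l$. Let $i_l(\tau)$ be the least index with $b_i(\tau)<t_l$. Then
$$t_l-\kappa\le b_{i_l(\tau)}(\tau)<t_l.\tag{3.10}$$

The function $i_l$ is non-decreasing and bounded by $\Theta/h$. Consider the $N$ windows
$$I_m=[mD,(m+1)D],\qquad N\le m<2N.$$
Call $(l,m)$ *good* if $i_l$ increases by at most $4D/h$ across $I_m$. For each $l$, at least $N/2$ windows are good.

*Step 3: each good pair $(l,m)$ forces an increase of an inner product.* Let $a=a_{mD}$. This clock has jumps at most $e$, and it reaches $t_n$ by time $(m+1)D-\Delta$. So there are times
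$$mD=\tau_1<\dots<\tau_n\le(m+1)D-\Delta\qquad\text{with }|a(\tau_k)-t_k|\le e.$$
The spacing of the $t_k$ and (3.1) give $\tau_k+\Delta\le\tau_{k+1}$.

Let $c_k$ be the clock $b_{i_l(\tau_k)}$. Since $t_l-t_1\ge2\Lambda D+6$, relations (3.1) and (3.10) show that $c_k$ is defined on all of $I_m$. It stays within $\Lambda D+2$ of $t_l$ there.

At time $\tau_k$, both $a-t_k$ and $c_k-t_l$ lie in $[-\kappa,\kappa]$. At time $\tau_k+\Delta$, both lie in $[\sigma_1,\sigma_0]$, by (3.1). From (3.7) and the monotonicity of $g$,
$$\Gamma_{a,c_k}(\tau_k)\le q-2\varepsilon,\qquad\Gamma_{a,c_k}(\tau_k+\Delta)\ge q+2\varepsilon.$$

Put $s_0=\tau_1$ and $s_j=\tau_j+\Delta$ for $1\le j\le n$. By (3.9), the vectors
$$v_j=x(a(s_j)),\qquad w_{jk}=x(c_k(s_j))$$
satisfy the hypotheses of Lemma 2.3. Hence some $\Gamma_{c_k,c_{k'}}$ changes by more than $\varepsilon'$ between $s_0$ and some $s_j$. By (3.9), this change is an increase.

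Thus to each good $(l,m)$ we can attach indices $i\le i'\le i+4D/h$ with two properties:

- $\Gamma_{b_i,b_{i'}}$ increases by more than $\varepsilon'$ between two times in $I_m$;
- $b_i$ stays within $\Lambda D+2$ of $t_l$ on $I_m$.

*Step 4: counting.* The number of possible index pairs $(i,i')$ is at most
$$\Big(\frac\Theta h+1\Big)\Big(\frac{4D}h+1\Big)\le\frac{4ND}h\Big(\frac{4D}h+1\Big).$$
Fix one of them. Its function $\Gamma$ takes values in $[-4,4]$. By (3.9), it loses at most $\varepsilon'/2$ between successive increases. So it is attached to at most $16/\varepsilon'$ values of $m$. For each such $m$, the position of $b_i$ determines $l$, by the spacing of the $t_l$.

There are at least $MN/2$ good pairs. Therefore
$$\frac{MN}2\le\frac{16}{\varepsilon'}\cdot\frac{4ND}h\Big(\frac{4D}h+1\Big),$$
which contradicts (3.8). □

The following examples have $K=H$. They show the role of the hypotheses.

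**Example 3.1.** *Strong convergence can fail in Theorem 3.2.* Regard $E=L^2([1,2];\mathbb C)$ as a real Hilbert space, and let $(Jv)(\omega)=i\omega v(\omega)$. Take an orthonormal basis $(e_j)$ of smooth functions, and $v_0\in C_c^\infty(1,2)$ with $\|v_0\|=2$. The numbers
$$m_j=\int_0^\infty|\langle e^{-sJ}v_0,e_j\rangle|\,ds$$
are finite. Choose $d_j\in(0,\frac12]$ with $d_j\to0$ and $\sum d_jm_j\le1$. Put $Q=\sum d_j\langle\cdot,e_j\rangle e_j$ and $G=J+Q$.

Then $G$ is strictly monotone and $\|Gv\|\ge\|v\|/2$, so Theorem 3.2 applies. However, Duhamel's formula gives $\|e^{-tG}v_0-e^{-tJ}v_0\|\le1$. Hence $\|e^{-tG}v_0\|\ge1$ for all $t$.

**Example 3.2.** *Quasi-monotonicity cannot be dropped.* On $\mathbb C\times E$ define
$$F(w,v)=\big(iw+(1-\|v\|)_+\,w,\ Gv\big).$$
This map is Lipschitz on bounded sets. It satisfies $\langle F(x),x\rangle>0$ for $x\ne0$ and $\|F(x)\|\ge\|x\|/2$. So the origin is a strict Minty solution and the problem is well-posed. The trajectory $(e^{-it},e^{-tG}v_0)$ does not converge weakly.

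**Example 3.3.** *The hypotheses imply neither demipositivity nor weak continuity.* On $\mathbb R\times E\times E$ define
$$F(a,u,v)=(a-2\|u\|,\ u+Qu,\ Gv).$$
This map is Lipschitz and monotone, and $\|F(x)\|$ is bounded below by a positive multiple of $\|x\|$. Moreover,
$$\langle F(x),x\rangle=(a-\|u\|)^2+\langle Qu,u\rangle+\langle Qv,v\rangle>0\qquad(x\neq0).$$
For $x_j=(1,e_j,0)$ we have $\langle F(x_j),x_j\rangle\to0$, although $x_j\rightharpoonup(1,0,0)\notin S$. Also $F(x_j)\rightharpoonup-F(1,0,0)$. Multiplying $F$ by a Lipschitz function with values in $[1,2]$ preserves the hypotheses of Theorem 3.2, and in general destroys monotonicity.

**Remark 3.6.** Without well-posedness, Theorem 3.1 gives an alternative: a trajectory converges weakly to a solution, or its residual tends to zero along a sequence. We do not know whether weak convergence always holds in the second case. The lower bound on the residual is used in Lemma 3.3 and, essentially, in comparing speeds in Proposition 3.5.

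## 4. AN APPLICATION: THE PROJECTION METHOD

The explicit discretization of $(DVI(F,K))$ is
$$x_{k+1}=\pi_K(x_k-\alpha_kF(x_k)),\qquad x_0\in K.\tag{4.1}$$
Direct methods of this kind are known to converge for paramonotone operators in finite dimensions [2]. Theorem 3.2 gives a Hilbert space result without monotonicity, averaging or an extragradient step.

**Theorem 4.1.** *Assume i)–iii), that $F$ is Lipschitz on $K$, and that the variational inequality is well-posed. If $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then the sequence (4.1) converges weakly to a point of $S$.*

*Proof.* For $y\in K$, the non-expansiveness of $\pi_K$ gives
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+2\alpha_k\langle F(x_k),y-x_k\rangle+\alpha_k^2\|F(x_k)\|^2.\tag{4.2}$$
Take $y\in S$. The middle term is non-positive and $F$ has linear growth, so $(x_k)$ is bounded. Say $\|F(x_k)\|\le B$. We may assume that no $x_k$ lies in $S$, since otherwise the sequence is eventually constant.

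Fix $m$, and let $y(\cdot)$ be the trajectory starting at $x_m$. By Theorem 3.2, $y(s)\rightharpoonup y_\infty\in S$. Define $s_m=0$ and
$$s_{k+1}=\min\{s\ge s_k:\langle F(x_k),y(s)-x_k\rangle\le0\},\qquad k\ge m.$$
The set is nonempty, because $\langle F(x_k),y_\infty-x_k\rangle<0$ by assumption iii). On $[s_k,s_{k+1}]$, quasi-monotonicity and (2.1) show that $\|y(s)-x_k\|$ is non-increasing. Applying (4.2) with $y=y(s_{k+1})$, we get
$$\|x_{k+1}-y(s_{k+1})\|^2\le\|x_k-y(s_k)\|^2+B^2\alpha_k^2.$$
Hence, for all $k\ge m$,
$$\|x_k-y(s_k)\|\le\delta_m:=B\Big(\sum_{j\ge m}\alpha_j^2\Big)^{1/2}.$$

The sequence $y(s_k)$ converges weakly to $y_\infty$ if $s_k\to\infty$, and converges strongly otherwise. So the set of weak cluster points of $(x_k)$ has diameter at most $2\delta_m$. Letting $m\to\infty$, we find that $x_k\rightharpoonup\bar x$ for some $\bar x\in K$.

If $s_k\to\infty$ for infinitely many $m$, then $\operatorname{dist}(\bar x,S)\le\delta_m$ for those $m$, and $\bar x\in S$. Otherwise $(x_k)$ is Cauchy, so $x_k\to\bar x$ strongly. If then $\langle F(\bar x),y-\bar x\rangle<0$ for some $y\in K$, summing (4.2) contradicts $\sum\alpha_k=\infty$. Thus $\bar x\in S$ in both cases. □
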